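\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Economic MPC Beyond the Semi-Definite Case:\\ A Bifurcation to Quasi-Periodic Optimal Operation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the linear quadratic approximation of an economic optimal control problem stops being strictly dissipative, periodic operation is often expected to take over from the steady state. We give conditions under which quasi-periodic operation takes over instead. We consider one-parameter families of discrete-time problems with compact constraints, analytic near an interior steady state with stabilizable linearization. At the critical parameter the nonlinear problem is assumed strictly dissipative, while the quadratic part of its rotated cost vanishes on one oscillatory mode. We exclude resonances up to order six and assume three inequalities on derivatives up to order four. Just beyond the critical parameter, and outside a set whose measure vanishes there to infinite order, the problem is then strictly dissipative with respect to an analytic closed curve carrying an irrational rotation. No periodic orbit is optimal. As a consequence, for every analytic plant with at least two states, compact constraints and an interior steady state with controllable linearization, the quartic stage costs without an optimal periodic orbit have positive Lebesgue measure.
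\end{abstract}

\noindent\textbf{Key words:} Economic model predictive control; dissipativity; optimal operation; bifurcation; KAM theory.

\section{Introduction}

Economic Model Predictive Control (EMPC) minimizes, over a moving horizon, a cost that measures performance rather than the distance from a set point. Its analysis starts from the optimal operation, i.e., the long-run behavior with least average cost, and from a strict dissipativity inequality with respect to it. The theory is well developed for steady states~\cite{Angeli,MAA} and periodic orbits~\cite{MG,ZGD,Mair}. More general regimes are covered in~\cite{Dong,Martin}, provided that the corresponding inequality is available; see the survey~\cite{Mueller}.

For linear quadratic (LQ) problems, Zanon~\cite{Zanon} characterized exponential stability of the optimal closed loop by quadratic strict pre-dissipativity or, equivalently, by the existence of two storage matrices with positive definite difference. Problems which have a positive semi-definite rotated cost but fail this test are discussed briefly in~\cite[Section~6]{Zanon}. Within LQ theory they are borderline cases. For a nonlinear plant, however, they mark the point at which a change in prices makes the LQ approximation stop certifying the steady state. The approximation then has a continuum of motions with zero average cost, and does not tell which operation is optimal at that point or beyond it. The $\pi$-test~\cite{Bittanti} and the scenario of~\cite{Colonius} show that some periodic operation improves on the steady state, but they do not identify the optimal one.

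We address this question when the motions with zero cost form one oscillatory mode. We assume analytic data, an interior steady state with stabilizable linearization, and no resonance up to order six. Our main contributions are the following.
\begin{enumerate}
\item[(i)] A fourth-order coefficient $\gamma$, if nonzero, decides whether the steady state is locally optimal at the critical parameter $\mu=0$ (Theorem~\ref{thm:critical}).
\item[(ii)] Suppose that $\gamma>0$, that strict dissipativity holds at $\mu=0$, and that a crossing condition and a twist condition are met. Then, for all $\mu\in(0,\bar\mu)$ outside a set of measure $O(\bar\mu^m)$ for every $m$, the globally optimal operation is quasi-periodic and is certified by a storage function (Theorem~\ref{thm:main}). This is our main result.
\item[(iii)] For every analytic plant with at least two states, compact constraints and an interior steady state with controllable linearization, a set of quartic stage costs of positive measure has no optimal periodic orbit (Theorem~\ref{thm:measure}). Hence the standing assumption of periodic EMPC cannot be justified by regarding aperiodic optima as a null set.
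\end{enumerate}

The closest earlier results come from dynamics and physics. In terms of the optimality conditions, our transition is a collision of eigenvalues of a symplectic system. Its normal form and nearby invariant tori are studied in~\cite{Bridges,Olle}. These works concern solutions of the equations of motion, whereas we need a global minimizer, and we need it for most individual parameter values. Quasi-periodic minimizers are classical for twist maps and ferromagnetic chains~\cite{Aubry,Su}, where minimality rests on the ordering of a scalar variable. Such an ordering is not available here. Physicists have described the transition from uniform to incommensurate ground states in special chains by formal and numerical methods~\cite{Janssen}, and quasi-periodic paths are known in discounted growth models~\cite{Venditti}. Finally, (iii) contrasts with ergodic optimization over shifts of finite type, where periodic optima are both generic and prevalent among Lipschitz costs~\cite{Contreras,Hao}.

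The main difficulty is that the optimal frequency is unknown and varies with the parameter, so that small divisors appear, while the curvature of the cost around the optimal curve tends to zero. We adapt the variational Kolmogorov--Arnold--Moser (KAM) method of Levi and Moser~\cite{Levi}; see also~\cite{Fontich} for tori with hyperbolic directions. We treat the frequency as a decision variable. Each Newton step then becomes a coercive LQ problem, and stationarity with respect to the frequency is exactly the condition under which the multipliers are the gradient of a storage function.

The paper is organized as follows. Section~\ref{sec:problem} states the problem, Section~\ref{sec:prelim} derives a normal form for the rotated cost, and Section~\ref{sec:main} proves the main results. Section~\ref{sec:mpc} applies them to finite-horizon EMPC. Section~\ref{sec:res} shows that the resonance of order six cannot be admitted, and Section~\ref{sec:concl} concludes.

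\section{Problem Statement}\label{sec:problem}

Consider the system
\[
x_{k+1}=f_\mu(v_k),\qquad v_k=(x_k,u_k)\in\mathcal H\subset\mathbb R^{n_x+n_u},
\]
with stage cost $\ell_\mu$ and a real parameter $\mu$ close to $0$. The set $\mathcal H$ is compact and contains the origin in its interior. The functions $f$ and $\ell$ are continuous in $(v,\mu)$ and real analytic near $(0,0)$. The optimal average cost is
\[
\ell^*_\mu:=\inf\ \liminf_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\ell_\mu(v_k),
\]
where the infimum is over all admissible trajectories. A periodic orbit is optimal if its average cost equals $\ell^*_\mu$. Steady states count as periodic orbits.

For a continuous storage function $\lambda:\mathbb R^{n_x}\to\mathbb R$, the rotated cost is
\[
\ell_\mu^\lambda(v):=\ell_\mu(v)+\lambda(f_\mu(v))-\lambda(x).
\]
The sign agrees with the matrix convention of~\cite{Zanon}. Rotations do not change average costs.

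\begin{Definition}[Strict Dissipativity]
Let $\Gamma\subset\mathcal H$ be a compact union of admissible trajectories. The problem is strictly dissipative with respect to $\Gamma$ if, for some $\lambda$, the set of minimizers of $\ell_\mu^\lambda$ on $\mathcal H$ is $\Gamma$. The minimum then equals $\ell_\mu^*$.
\end{Definition}

We assume that, for $\mu=0$, the origin is a steady state which satisfies the first-order conditions of the steady-state optimization problem. After a linear rotation, $\nabla\ell_0(0)=0$. Let $[A\ B]:=Df_0(0)$ and $H:=\frac12\nabla^2\ell_0(0)$. For symmetric $\Lambda$ we write
\[
H_\Lambda=\begin{bmatrix}Q_\Lambda&S_\Lambda^\top\\ S_\Lambda&R_\Lambda\end{bmatrix}
:=H+[A\ B]^\top\Lambda[A\ B]-\begin{bmatrix}\Lambda&0\\0&0\end{bmatrix}.
\]

\begin{Assumption}[Critical Oscillation]\label{ass:crit}
The pair $(A,B)$ is stabilizable. There exist a symmetric $\Lambda$, a number $\Theta=e^{i\theta}$ and a complex vector $v_{\rm c}=(x_{\rm c},u_{\rm c})$ with $Ax_{\rm c}+Bu_{\rm c}=\Theta x_{\rm c}$ such that $H_\Lambda\succeq0$, $R_\Lambda\succ0$, and
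\[
\ker H_\Lambda=\{\Re(yv_{\rm c}):y\in\mathbb C\}
\]
is two-dimensional. Moreover, $\Theta^k\ne1$ for $k=1,\dots,6$.
\end{Assumption}

\begin{Remark}
In the terminology of~\cite{Zanon}, the LQ approximation is pre-dissipative. It is not strictly so, because it has undamped oscillations with zero average cost. This happens when the stabilizing Riccati solution loses stability through a complex pair. Indeed, let $P$ solve the Riccati equation with $R_P\succ0$ and gain $K$. Let $A-BK$ have the simple eigenvalues $\Theta^{\pm1}$ and a Schur stable remaining block $A_z$, with coordinate $z$. Then $v^\top H_Pv=(u+Kx)^\top R_P(u+Kx)$. If $X-A_z^\top XA_z=I$ and $\delta>0$ is small, then $x^\top\Lambda x=x^\top Px-\delta z^\top Xz$ defines a matrix $\Lambda$ with the required properties.
\end{Remark}

We now normalize the problem. We rotate the cost by $x^\top\Lambda x$ and use $u+R_\Lambda^{-1}S_\Lambda x$ as the new input $u$. We choose linear coordinates $x=(y,z)$ in which $\Re(yx_{\rm c})$ reads $(y,0)$, and we set $s:=(z,u)$, so that $v=(y,s)$. Then
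\begin{equation}\label{eq:lin}
\ell_0(v)=|s|_M^2+O(|v|^3),\qquad f_0(v)=(\Theta y,0)+O(|s|+|v|^2),
\end{equation}
where $|s|_M^2=s^\top Ms$ and $M\succ0$. We identify $\mathbb C$ with $\mathbb R^2$, and a dot denotes the real scalar product.

By the first claim of Lemma~\ref{lem:lin} below, the steady state and its multiplier continue analytically in $\mu$. After a translation, a linear rotation and the subtraction of a constant, we can therefore assume that $f_\mu(0)=0$, $\ell_\mu(0)=0$ and $\nabla\ell_\mu(0)=0$. This moves $\mathcal H$ by $O(\mu)$. That is harmless, since away from the origin we only use continuity and compactness.

We describe oscillations by $2\pi$-periodic functions $Z(\phi)=(v(\phi),p(\phi))$, where $p\in\mathbb R^{n_x}$ is a multiplier and one time step advances $\phi$ by $\omega$. We write $g^\pm:=g(\cdot\pm\omega)$, $g':=dg/d\phi$, and $\langle g\rangle$ for the mean over $\phi$. The averaged Lagrangian is
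\[
\mathcal A(Z,\omega,\mu):=\big\langle\ell_\mu(v)+p\cdot(f_\mu(v)-x^+)\big\rangle.
\]
Its gradient in $Z$ and its negative derivative in $\omega$ are
\begin{equation}\label{eq:E}
E:=\begin{bmatrix}\nabla\ell_\mu(v)+Df_\mu(v)^\top p-(p^-,0)\\ f_\mu(v)-x^+\end{bmatrix},
\qquad \chi:=\langle p\cdot x'^+\rangle .
\end{equation}

Let $\mathcal A_j$ be the part of $\mathcal A$ of degree $j$ in $Z$. For $(\omega,\mu)$ near $(\theta,0)$ we solve two finite linear systems:
\begin{itemize}
\item $Z_1$ is the stationary point of $\mathcal A_2$ among functions with harmonics $\pm1$ and $\langle ye^{-i\phi}\rangle=1$;
\item $Z_2$ is the stationary point of $\mathcal A_2(Z)+D\mathcal A_3(Z_1)Z$ among functions with harmonics $0,\pm2$.
\end{itemize}
With $\sigma_2(\omega,\mu):=\mathcal A_2(Z_1)$ and $\sigma_4(\omega,\mu):=\mathcal A_4(Z_1)-\mathcal A_2(Z_2)$ we have
\begin{equation}\label{eq:sigma}
\mathcal A(rZ_1+r^2Z_2)=\sigma_2r^2+\sigma_4r^4+O(r^5).
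\end{equation}
Evaluating at $(\theta,0)$, we define
\[
\alpha:=-\partial_\mu\sigma_2,\qquad \gamma:=\sigma_4,
\]
and, when both are positive,
\[
r_0:=\sqrt{\frac{\alpha}{2\gamma}},\qquad
\nu_0:=-\frac{\partial_\omega\partial_\mu\sigma_2+r_0^2\,\partial_\omega\sigma_4}{\partial_\omega^2\sigma_2}.
\]

\begin{Assumption}[Supercritical Crossing]\label{ass:super}
We have $\alpha>0$ and $\gamma>0$, and the problem with $\mu=0$ is strictly dissipative with respect to the origin.
\end{Assumption}

The sign of $\alpha$ only fixes the orientation of $\mu$. The last requirement rules out competitors far from the steady state. We will see that it follows from $\gamma>0$ if $\mathcal H$ is small. Throughout, $c$ and $C$ denote positive constants which may change from line to line.

\section{Preliminary Results}\label{sec:prelim}

Assumption~\ref{ass:crit} is in force in this section. Let $\mathcal K$ be the space of complex trigonometric polynomials $Y$ with $Y(\phi+\theta)=\Theta Y(\phi)$. We identify $Y$ with the function $Z$ given by $y=Y$, $s=0$, $p=0$. Let $\mathcal K^\perp$ be the $L^2$-orthogonal complement of $\mathcal K$ among trigonometric polynomials.

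\begin{Lemma}\label{lem:lin}
The linearization $\mathcal L$ of $E$ at $Z=0$, $(\omega,\mu)=(\theta,0)$, acting on trigonometric polynomials, has kernel $\mathcal K$ and is invertible on $\mathcal K^\perp$. The functions $Z_1,Z_2$ are well defined and analytic near $(\theta,0)$. At that point, $Z_1=e^{i\phi}$ and $\sigma_2=\partial_\omega\sigma_2=0<\partial_\omega^2\sigma_2$.
\end{Lemma}
\begin{proof}
By~\eqref{eq:lin}, $\mathcal L$ vanishes on $\mathcal K$. Conversely, let $\mathcal LZ=0$. Then $v$ satisfies the linearized dynamics, and pairing the first equation with $v$ gives $\langle|s|_M^2\rangle=0$. Hence $s=0$ and $y\in\mathcal K$. What remains is $A^\top p=p^-$ and $B^\top p=0$, so every Fourier coefficient of $p$ vanishes by stabilizability.

Since $\mathcal L$ is symmetric and preserves each harmonic, it is invertible on $\mathcal K^\perp$. The only elements of $\mathcal K$ of degree at most two are the multiples of $e^{i\phi}$, which gives the claims on $Z_1,Z_2$. Finally, $Z_1(\omega,0)$ satisfies the linearized dynamics. Thus $\sigma_2(\omega,0)=\langle|s|_M^2\rangle$, and the first Fourier coefficient of the equation for $y$ gives $|e^{i\omega}-\Theta|\le C\langle|s|\rangle$. Therefore $\sigma_2(\omega,0)\ge c(\omega-\theta)^2$, while $\sigma_2(\theta,0)=0$.
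\end{proof}

\begin{Lemma}\label{lem:inv}
A rotation by a polynomial $\lambda=O(|x|^2)$ changes neither $\sigma_2,\sigma_4$ nor the $v$-components of $Z_1,Z_2$.
\end{Lemma}
\begin{proof}
The rotation is a change of multiplier:
\[
\mathcal A^\lambda(v,p)=\mathcal A(v,p+\Delta(v)),\qquad
\Delta(v):=\int_0^1\nabla\lambda\big(x^++t(f_\mu(v)-x^+)\big)\,dt .
\]
The function $(v,p)=rZ_1+r^2Z_2$ is characterized by its harmonics, its normalization, and the fact that $E$ equals a multiple of $re^{i\phi}\in\mathcal K$ up to $O(r^3)$. In particular, $f_\mu(v)-x^+=O(r^3)$. By the chain rule, the gradient of $\mathcal A^\lambda$ at $(v,p-\Delta(v))$ equals $E(v,p)+O(r^3)$. Hence the new $Z_1,Z_2$ are the first two Taylor coefficients of $(v,p-\Delta(v))$ in $r$. Dropping the higher coefficients of the multiplier changes the value by $O(r^6)$, so~\eqref{eq:sigma} is unchanged.
\end{proof}

We next bring the cost into normal form. We assign weight $1$ to $y$ and weight $2$ to $s$ and $\mu$.

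\begin{Lemma}\label{lem:nf}
A rotation by a polynomial of degree at most four, with coefficients affine in $\mu$, transforms $\ell_\mu$ into
\begin{equation}\label{eq:nf}
L_\mu(y,s)=|s-s_2(y)|_M^2-\alpha\mu|y|^2+\gamma|y|^4+\mathcal R .
\end{equation}
Here all monomials of $\mathcal R$ have weight at least five and degree at least two in $v$. For this cost, $Z_2(\theta,0)=(v_2(e^{i\phi}),0)$, where $v_2=(y_2,s_2)$ is a homogeneous quadratic map. Moreover, for all small $r\ge0$ and $|\mu|$ there is an admissible trajectory with $|y_k|=r(1+O(r+|\mu|))$ and average cost
\begin{equation}\label{eq:test}
-\alpha\mu r^2+\gamma r^4+O\big(r^2(r^2+|\mu|)^{3/2}\big).
\end{equation}
\end{Lemma}
\begin{proof}
Write $Z_2(\theta,0)=(v_2(\eta),q(\Theta\eta))$ with $\eta=e^{i\phi}$ and homogeneous quadratic maps $v_2$, $q=(q_y,q_z)$. Let $\ell^{(3)}$ be the cubic part of $\ell_0$. Stationarity of $Z_2$ gives
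\begin{equation}\label{eq:second}
(0,2Ms_2(\eta))+\nabla\ell^{(3)}(\eta,0)+[A\ B]^\top q(\Theta\eta)-[I\ 0]^\top q(\eta)=0 .
\end{equation}
Its $y$-component is $\Theta^{-1}q_y(\Theta\eta)-q_y(\eta)=-\nabla_y\ell^{(3)}(\eta,0)$. This determines $q_y$, since the left-hand side multiplies $\eta^2,|\eta|^2,\bar\eta^2$ by $\Theta-1,\Theta^{-1}-1,\Theta^{-3}-1$. As $\Theta,\Theta^3\neq1$, there is a real cubic form $g_3$ with $g_3(\Theta\eta)-g_3(\eta)=-\ell^{(3)}(\eta,0)$. Its gradient solves the same equation, so $q_y=\nabla g_3$.

We rotate by $g_3(y)+q_z(y)\cdot z$, whose gradient at $(\eta,0)$ is $q(\eta)$. By~\eqref{eq:second}, the multiplier in $Z_2$ becomes zero. The cubic part of the cost becomes $-2s\cdot Ms_2(y)$ plus terms at least quadratic in $s$. Up to weight four, the cost is now
\[
|s-s_2(y)|_M^2+\mu g_2(y)+g_4(y),
\]
with forms $g_j$ of degree $j$. A rotation by $y^a\bar y^b$ adds $(\Theta^{a-b}-1)y^a\bar y^b$ and terms of higher weight. Hence real rotations remove all monomials with $a\ne b$ from $\mu g_2$ and $g_4$. At $(\theta,0)$ both $Z_1$ and $Z_2$ have zero multiplier. Thus~\eqref{eq:sigma} identifies the coefficient of $|y|^4$ as $\gamma$, and $\partial_\mu\sigma_2=(\partial_\mu\mathcal A_2)(Z_1)$ identifies that of $\mu|y|^2$ as $-\alpha$.

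Finally, the sequence $(r\Theta^k,0)+v_2(r\Theta^k)$ satisfies the dynamics up to an error $O(r^3+r|\mu|)$. A stabilizing feedback acting on the deviation from it yields a true trajectory at a distance of the same order. Substitution in~\eqref{eq:nf} gives~\eqref{eq:test}.
\end{proof}

Inspection of the monomials shows that, near the origin,
\[
|\mathcal R|\le C(|v|+|\mu|^{1/2})\,(|s|^2+|\mu||y|^2+|y|^4).
\]
If $\alpha,\gamma>0$, then on a fixed neighborhood $\mathcal N$ of the origin and for small $|\mu|$ we obtain
\begin{equation}\label{eq:lower}
L_\mu\ge c(|s|^2+|y|^4)+\begin{cases}c|\mu||y|^2,&\mu\le0,\\ -C\mu|y|^2,&\mu>0.\end{cases}
\end{equation}
To pass from $\mathcal N$ to $\mathcal H$, we combine two storage functions.

\begin{Lemma}\label{lem:glue}
Let Assumption~\ref{ass:super} hold. After shrinking $\mathcal N$, there is $c_0>0$ such that, for every small $|\mu|$, some rotation of $\ell_\mu$ equals $L_\mu$ on $\mathcal N$ and is at least $c_0$ on $\mathcal H\setminus\mathcal N$.
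\end{Lemma}
\begin{proof}
Let $\lambda_\mu$ be the polynomial storage which yields $L_\mu$. Let $\bar\lambda$ certify strict dissipativity at $\mu=0$, with $\bar\lambda(0)=\lambda_0(0)$. Choose $\delta>0$ such that $\ell_0^{\bar\lambda}>2\delta$ on $\mathcal H\setminus\mathcal N$, and set
\[
\tilde\lambda_\mu:=\bar\lambda+\operatorname{sat}_\delta(\lambda_\mu-\bar\lambda),
\]
where $\operatorname{sat}_\delta$ is the projection onto $[-\delta,\delta]$. Then $\ell_0^{\tilde\lambda_0}>0$ outside $\mathcal N$. Since $\operatorname{sat}_\delta$ is nondecreasing and $1$-Lipschitz, $\ell_0^{\tilde\lambda_0}(v)$ is a convex combination of $\ell_0^{\bar\lambda}(v)$ and $L_0(v)$. Hence it is also positive on $\mathcal N\setminus\{0\}$. On a smaller neighborhood, and for small $|\mu|$, the saturation is inactive at both $x$ and $f_\mu(v)$. Continuity in $\mu$ and compactness give the bound outside that neighborhood.
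\end{proof}

\section{Main Results}\label{sec:main}

We first determine when the steady state is optimal. We then construct an invariant curve and prove that it is the optimal operation.

\subsection{Optimality of the Steady State}

\begin{Theorem}\label{thm:critical}
Suppose that Assumption~\ref{ass:crit} holds.
\begin{enumerate}
\item[(i)] If $\gamma<0$, the steady state is not optimal for any small $|\mu|$. If $\gamma>0$ and $\mathcal H$ is small enough, the problem with $\mu=0$ is strictly dissipative with respect to the steady state.
\item[(ii)] Under Assumption~\ref{ass:super}, for every small $\mu\le0$ some rotated cost is at least $c(|\mu||v|^2+|v|^4)$ on $\mathcal H$. For small $\mu>0$,
\[
\ell_\mu^*=-\frac{\alpha^2}{4\gamma}\mu^2+O(\mu^{5/2}).
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
If $\gamma<0$, fix a small $r>0$. Then~\eqref{eq:test} is negative for all small $|\mu|$. If $\gamma>0$, inequality~\eqref{eq:lower} holds at $\mu=0$ regardless of $\alpha$. This proves (i).

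The first claim of (ii) follows from~\eqref{eq:lower} and Lemma~\ref{lem:glue}. For $\mu>0$, the upper bound is~\eqref{eq:test} with $r=r_0\sqrt\mu$. By~\eqref{eq:lower}, the rotated cost of Lemma~\ref{lem:glue} can be negative only where $y=O(\sqrt\mu)$ and $s=O(\mu)$. There $\mathcal R=O(\mu^{5/2})$, so~\eqref{eq:nf} gives the lower bound.
\end{proof}

\subsection{Existence of the Invariant Curve}

In this subsection, Assumptions~\ref{ass:crit} and~\ref{ass:super} hold and $\nu_0\ne0$. We use the cost $L_\mu$ in~\eqref{eq:E} and set $\mu=\epsilon^2$. In the scaled variables $y=\epsilon\eta$, $s=\epsilon^2t$, the normal form gives
\begin{equation}\label{eq:limit}
\epsilon^{-4}L_\mu\ \longrightarrow\ \hat L(\eta,t):=|t-s_2(\eta)|_M^2-\alpha|\eta|^2+\gamma|\eta|^4
\end{equation}
in $C^2$ on compact sets as $\epsilon\to0$. The minimizers of $\hat L$ form the circle $|\eta|=r_0$, $t=s_2(\eta)$. On this circle, the Hessian of $\hat L$ in $(|\eta|,t)$ at fixed $\arg\eta$ is positive definite.

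\begin{Lemma}\label{lem:formal}
The equations $E=0$, $\chi=0$ have a solution $(Z,\omega)$ in formal power series in $\epsilon$. The coefficients of $Z$ are trigonometric polynomials, and
\begin{equation}\label{eq:exp}
\begin{aligned}
y&=\epsilon r_0e^{i\phi}+O(\epsilon^2),& s&=\epsilon^2s_2(r_0e^{i\phi})+O(\epsilon^3),\\
p&=\epsilon^3p_3(\phi)+O(\epsilon^4),& \omega&=\theta+\nu_0\epsilon^2+O(\epsilon^3).
\end{aligned}
\end{equation}
\end{Lemma}
\begin{proof}
Set $\omega=\theta+\epsilon^2\nu$ and $Z=\epsilon Y+\sum_{j\ge2}\epsilon^jW_j$, with $Y\in\mathcal K$ and $W_j\in\mathcal K^\perp$. By Lemma~\ref{lem:lin}, the $\mathcal K^\perp$-component of $E=0$ determines the $W_j$ recursively from $(Y,\nu)$. Let $\Phi(Y,\nu)=\sum_j\epsilon^j\Phi_j$ be the resulting value of $\mathcal A$. The remaining equations, including $\chi=0$, say that $\Phi$ is stationary in $(Y,\nu)$.

Consider monomials in the factors $\nu^lY^{(l)}$ and $\nu^l\bar Y^{(l)}$, where $Y^{(l)}$ is the $l$-th derivative. Give each factor weight $1+2l$. The \emph{charge} of a monomial is the number of factors of the first kind minus the number of the second kind. The shift by $\theta$ multiplies a monomial of charge $k$ by $\Theta^k$. Hence the projection onto $\mathcal K^\perp$ and the inverse of $\mathcal L$ act on its vector multiples as constant matrices. The shift by $\omega$ is the shift by $\theta$ composed with $\exp(\epsilon^2\nu\,d/d\phi)$. By induction, $W_j$ is a linear combination of monomials of weights $j,j-2,\dots$, and $\Phi_j$ is the mean of such a combination. In particular, $W_2=(v_2(Y),0)$ by Lemma~\ref{lem:nf}.

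A monomial of charge $k$ has mean zero unless $\Theta^k=1$. For $j\le6$, only charge zero therefore contributes to $\Phi_j$. Write $Y=re^{i\psi}$. After integration by parts, $\Phi_j$ is then a combination of the means of
\[
r^2,\quad r^4,\quad r^6,\quad \nu r^2\psi',\quad \nu r^4\psi',\quad \nu^2(r'^2+r^2\psi'^2).
\]
For constant $r$ and $\psi=\phi$ we have $Z=\epsilon rZ_1+\epsilon^2r^2Z_2+O(r^3)$. The remainder lies in $\mathcal K^\perp$, so $\Phi=\sigma_2\epsilon^2r^2+\sigma_4\epsilon^4r^4+O(r^5)$. Comparing coefficients and using Lemma~\ref{lem:lin}, we find
\begin{align*}
\Phi={}&\epsilon^4\langle\gamma r^4-\alpha r^2\rangle\\
&+\epsilon^6\Big\langle\tfrac12(\partial_\omega^2\sigma_2)\nu^2(r'^2+r^2\psi'^2)
+\nu\big(r^2\partial_\omega\partial_\mu\sigma_2+r^4\partial_\omega\sigma_4\big)\psi'+g(r)\Big\rangle+O(\epsilon^7),
\end{align*}
where $g$ is a polynomial and the derivatives are evaluated at $(\theta,0)$.

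We look for $r=r_0+\sum_{j\ge1}\epsilon^jr_j$, $\psi=\phi+\sum_{j\ge1}\epsilon^j\psi_j$ and $\nu=\nu_0+\sum_{j\ge1}\epsilon^j\nu_j$. Here $r_j,\psi_j$ are real trigonometric polynomials invariant under the shift by $\theta$, and $\langle\psi_j\rangle=0$. If $\theta/2\pi$ is irrational, they are constants. We impose
\[
\epsilon^{-4}\nabla_r\Phi=0,\qquad
\epsilon^{-6}\big(\nabla_\psi\Phi-\langle\nabla_\psi\Phi\rangle\big)=0,\qquad
\epsilon^{-6}\partial_\nu\Phi=0 .
\]
At order zero these hold by the definitions of $r_0$ and $\nu_0$. At order $j$ they form a triangular system for $(r_j,\psi_j,\nu_j)$ with diagonal terms
\[
4\alpha r_j,\qquad -(\partial_\omega^2\sigma_2)\nu_0^2r_0^2\,\psi_j'',\qquad (\partial_\omega^2\sigma_2)r_0^2\,\nu_j .
\]
It is solvable since $\nu_0\ne0$. Invariance of $\Phi$ under shifts of $\phi$ gives $\langle r'\nabla_r\Phi+\psi'\nabla_\psi\Phi\rangle=0$, so the constant $\nabla_\psi\Phi$ vanishes too. Thus $\Phi$ is stationary, and~\eqref{eq:exp} follows from the form of $W_2$.
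\end{proof}

The series need not converge. We truncate it at a high order $\bar m$, call the result $(Z^{(0)},\omega^{(0)})$, and correct it by Newton's method. Define
\[
\mathcal Bb:=\begin{bmatrix}((bp')^-,0)\\-b\,x'^+\end{bmatrix},\qquad
\mathcal J(\xi,b):=\xi_p\cdot x'^+-p'\cdot(\xi_x^++b\,x'^+),
\]
where $b$ is a scalar function and subscripts denote components of $\xi=(\xi_v,\xi_p)$. Consider increments $\delta Z=aZ'+\xi$ and $\delta\omega=\beta$, with a scalar function $a$, and put $b:=a^+-a+\beta$. Using $D_ZE\,Z'=E'$, direct substitution in~\eqref{eq:E} gives
\begin{subequations}\label{eq:ident}
\begin{align}
\delta E&=aE'+D_ZE\,\xi+\mathcal Bb,\qquad \delta\chi=\langle\mathcal J\rangle,\label{eq:identa}\\
Z'\cdot(D_ZE\,\xi+\mathcal Bb)&=\xi\cdot E'+\mathcal J-\mathcal J^-.\label{eq:identb}
\end{align}
\end{subequations}
Identity~\eqref{eq:identb} holds for every $b$. Shift invariance of $\mathcal A$ also gives $\langle Z'\cdot E\rangle=0$.

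Let $\tau(\phi)$ be the vector with $y$-component $ie^{i\phi}$ and all other components zero. We make the splitting of $\delta Z$ unique by imposing $\tau\cdot\xi=0$, with multiplier $\kappa(\phi)$. This leads to the operator
\[
\mathcal M(\xi,b,\kappa):=\big(D_ZE\,\xi+\mathcal Bb+\kappa\tau,\ -\mathcal J(\xi,b),\ \tau\cdot\xi\big).
\]
We prove next that its inverse involves no small divisors. We use the algebra norm $|g|_\rho:=\sum_k|g_k|e^{\rho|k|}$, where $g_k$ are the Fourier coefficients.

\begin{Lemma}\label{lem:M}
Let $\epsilon\in[\varepsilon,2\varepsilon]$ with $\varepsilon$ small, and let $0<h<\rho\le\varepsilon^5$. If $\omega$ is real and
\[
|\omega-\omega^{(0)}|+|Z-Z^{(0)}|_\rho+|(Z-Z^{(0)})'|_\rho\le\varepsilon^5,
\]
then $\mathcal M$ is invertible and $|\mathcal M^{-1}g|_{\rho-h}\le C\varepsilon^{-4}h^{-1}|g|_\rho$.
\end{Lemma}
\begin{proof}
We keep the given $\omega$, first take $Z=Z^{(0)}$, and work with the $L^2$ norm $\|\cdot\|$. The operator $\mathcal M$ is the Karush--Kuhn--Tucker operator, with multipliers $(\xi_p,\kappa)$, of the quadratic form and constraint map
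\begin{align*}
\mathcal Q(\xi_v,b)&:=\big\langle\xi_v\cdot\nabla_v^2(L_\mu+p\cdot f_\mu)\xi_v+2b\,p'\cdot\xi_x^++b^2p'\cdot x'^+\big\rangle,\\
\mathcal C(\xi_v,b)&:=\big(Df_\mu\,\xi_v-\xi_x^+-b\,x'^+,\ \tau\cdot\xi_v\big).
\end{align*}

\emph{Coercivity.} Let $\mathcal C(\xi_v,b)=0$ and $n^2:=\epsilon^2\|\xi_y\|^2+\|\xi_s\|^2$. Since $\xi_y$ is a real multiple of $e^{i\phi}$, \eqref{eq:limit} and~\eqref{eq:exp} give $\langle\xi_v\cdot\nabla^2L_\mu\,\xi_v\rangle\ge cn^2$. Multiply the first constraint by $\tau^+$. We have $\tau\cdot x'=\epsilon r_0+O(\epsilon^2)$, $Df_\mu=[A\ B]+O(\epsilon)$ and $\omega-\theta=O(\epsilon^2)$, whence $\epsilon\|b\|\le Cn$. Thus $\|\xi_v\|+\|b\|\le Cn/\epsilon$. As $p,p'=O(\epsilon^3)$, the terms of $\mathcal Q$ which contain them are $O(\epsilon n^2)$. Therefore
\[
\mathcal Q\ge c\epsilon^2(\|\xi_v\|^2+\|b\|^2)\quad\text{on }\ker\mathcal C .
\]

\emph{Surjectivity.} Let $(g_1,g_2)$ be given, and let $A-B\hat K$ be Schur stable. A Neumann series yields $w=(w_x,-\hat Kw_x)$ with $Df_\mu w-w_x^+=g_1$ and $\|w\|\le C\|g_1\|$. With $a:=(\tau\cdot w-g_2)/(\tau\cdot v')$ we get
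\[
\mathcal C(w-av',a^+-a)=\big(g_1-a\,(f_\mu(v)-x^+)',\ g_2\big).
\]
Since $(f_\mu(v)-x^+)'=O(\epsilon^2)$, the relative error is $O(\epsilon)$. Hence $\mathcal C$ has a right inverse of norm $O(\epsilon^{-1})$.

We now solve the constraints, minimize over $\ker\mathcal C$, and recover the multipliers. These steps cost factors $\epsilon^{-1}$, $\epsilon^{-2}$ and $\epsilon^{-1}$, so $\|\mathcal M^{-1}\|\le C\varepsilon^{-4}$.

\emph{Analytic norms.} We use the conjugation argument of~\cite{Combes}. The operator $\mathcal M$ consists of shifts and of multiplications by functions $g$ which are bounded and analytic on a fixed strip. Conjugation by the Fourier weight $e^{\rho|k|}$ leaves shifts unchanged. It changes a multiplication by at most $\sum_k|g_k|(e^{\rho|k|}-1)\le C\rho$ in operator norm. Replacing $Z^{(0)}$ by $Z$ changes the conjugated operator by $O(\varepsilon^5)$. Both changes are much smaller than $\varepsilon^4$, so the bound on $\mathcal M^{-1}$ persists in the weighted $\ell^2$ norm. That norm is at most $|\cdot|_\rho$ and, by the Cauchy--Schwarz inequality, at least $ch|\cdot|_{\rho-h}$.
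\end{proof}

We call $\omega$ \emph{$\delta$-Diophantine} if $|e^{ik\omega}-1|\ge\delta k^{-2}$ for all $k\ge1$. The frequencies in $[0,2\pi]$ which violate this condition have measure at most $C\delta$.

\begin{Lemma}\label{lem:kam}
Let $m\ge5$, and let $\varepsilon$ be small enough, depending on $m$. There is a closed set $\mathcal O\subset[\varepsilon,2\varepsilon]$, whose complement has measure at most $C\varepsilon^{m-1}$, with the following property. For $\epsilon\in\mathcal O$, the equations $E=0$, $\chi=0$ have a real analytic solution $Z$ with an $\varepsilon^m$-Diophantine frequency $\omega$, and~\eqref{eq:exp} holds in $C^4$. The constants do not depend on $m$.
\end{Lemma}
\begin{proof}
\emph{The Newton step.} Given $(Z,\omega)$ with Diophantine $\omega$, we solve successively
\begin{gather*}
g-g^-=-Z'\cdot E,\quad \langle g\rangle=-\chi;\qquad
\mathcal M(\xi,b,\kappa)=(-E,-g,0);\\
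\beta=\langle b\rangle,\qquad a^+-a=b-\beta,\quad\langle a\rangle=0 .
\end{gather*}
Both difference equations have right-hand sides with mean zero. The next iterate is $(Z+aZ'+\xi,\omega+\beta)$. By~\eqref{eq:identb}, $\kappa=-\xi\cdot E'/(\tau\cdot Z')$. By~\eqref{eq:identa},
\begin{equation}\label{eq:quad}
E+\delta E=aE'-\kappa\tau,\qquad \chi+\delta\chi=0 .
\end{equation}
The new residual is the sum of~\eqref{eq:quad} and a second-order Taylor remainder. It is therefore quadratic in the old residual.

\emph{Estimates.} Put $\rho_j:=\varepsilon^5(1+2^{-j})/2$, $\delta_j:=\varepsilon^m2^{-j}$ and $\mathcal O_0:=[\varepsilon,2\varepsilon]$. Given $(Z^{(j)},\omega^{(j)})$ on $\mathcal O_j$, we perform the step on
\[
\mathcal O_{j+1}:=\{\epsilon\in\mathcal O_j:\ \omega^{(j)}(\epsilon)\text{ is }\delta_j\text{-Diophantine}\}.
\]
Let $\|\cdot\|_j$ be the supremum over $\epsilon\in\mathcal O_j$ plus the Lipschitz constant in $\epsilon$, both taken in $|\cdot|_{\rho_j}$. Let $e_j:=\|E\|_j+\|\chi\|_j$ at the $j$-th iterate. Assume inductively that
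\begin{equation}\label{eq:ind}
\|\omega^{(j)}-\omega^{(0)}\|_j+\|Z^{(j)}-Z^{(0)}\|_j+\|(Z^{(j)}-Z^{(0)})'\|_j\le\varepsilon^{50}.
\end{equation}
In these norms, and with a loss $h$ of strip width, the operations of the step have the following bounds:
\begin{itemize}
\item products and substitution into the analytic data: $C$;
\item differentiation and shifts: $Ch^{-1}$, where shifts lose width only in the Lipschitz part;
\item division by $\tau\cdot Z'=\epsilon r_0(1+O(\epsilon))$: $C\varepsilon^{-2}$;
\item solution of a difference equation: $C\delta_j^{-2}h^{-5}$, since $(e^{ik\omega}-1)^{-1}$ is bounded by $k^2/\delta_j$ and has Lipschitz constant at most $C|k|^5/\delta_j^2$;
\item application of $\mathcal M^{-1}$: $C\varepsilon^{-8}h^{-3}$, by Lemma~\ref{lem:M} and the identity $\mathcal M_1^{-1}-\mathcal M_2^{-1}=\mathcal M_1^{-1}(\mathcal M_2-\mathcal M_1)\mathcal M_2^{-1}$ for two values of $\epsilon$.
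\end{itemize}
The step and the Taylor remainder involve a fixed number of such operations. We take $h$ to be a fixed fraction of $\rho_j-\rho_{j+1}$, so that $h\ge c\delta_j$. We also have $\varepsilon\ge\delta_j$. Hence there is an exponent $d$, independent of $j$, $m$ and $\bar m$, such that for small $\varepsilon$ the step increases the left-hand side of~\eqref{eq:ind} by at most $\delta_j^{-d}e_j$, and
\[
e_{j+1}\le\delta_j^{-d}e_j^2 .
\]
Thus $\hat e_j:=(2/\delta_j)^de_j$ satisfies $\hat e_{j+1}\le\hat e_j^2$. The initial residual is analytic in $\epsilon$ and is $O(\epsilon^{\bar m+1})$, so $e_0=O(\varepsilon^{\bar m})$. With $\bar m=md+52$ we get $\hat e_0\le\varepsilon^{51}$ and $\sum_j\hat e_j\le\varepsilon^{50}$, which closes the induction.

On $\bigcap_j\mathcal O_j$ the iterates converge to a solution which is analytic on a strip of width $\varepsilon^5/2$. Cauchy's estimates and~\eqref{eq:ind} give~\eqref{eq:exp} in $C^4$. For small $\varepsilon$, the constants there are determined by the first omitted terms of the formal series.

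\emph{Measure.} Since $d\omega^{(0)}/d\epsilon=2\nu_0\epsilon+O(\epsilon^2)$, inequality~\eqref{eq:ind} implies
\[
|\omega^{(j)}(\epsilon)-\omega^{(j)}(\tilde\epsilon)|\ge|\nu_0|\varepsilon\,|\epsilon-\tilde\epsilon|\quad\text{on }\mathcal O_j .
\]
So $\mathcal O_j\setminus\mathcal O_{j+1}$ has measure at most $C\delta_j/\varepsilon$. The limit frequency satisfies the same inequality, and we finally remove the parameters for which it is not $\varepsilon^m$-Diophantine. Summing these measures proves the claim.
\end{proof}

\subsection{Optimality of the Invariant Curve}

So far the curve only satisfies first-order conditions. We prove next that it is globally optimal.

\begin{Theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:crit} and~\ref{ass:super} hold and $\nu_0\ne0$. There is a measurable set $\mathcal G\subset(0,\infty)$ with
\[
\operatorname{Leb}\big((0,\bar\mu)\setminus\mathcal G\big)=O(\bar\mu^m)\quad\text{as }\bar\mu\to0,\ \text{for every }m,
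\]
such that the following statements hold for $\mu\in\mathcal G$.
\begin{enumerate}
\item[(i)] There are a Diophantine frequency $\omega=\theta+\nu_0\mu+O(\mu^{3/2})$ and an analytic closed curve $\Gamma=\{v(\phi)\}\subset\mathcal H$ such that $x(\cdot)$ is an embedding and
\[
f_\mu(v(\phi))=x(\phi+\omega),\qquad y(\phi)=r_0\sqrt\mu\,e^{i\phi}+O(\mu).
\]
\item[(ii)] The problem is strictly dissipative with respect to $\Gamma$. More precisely, there is a storage function $\lambda$, smooth near $\{x(\phi)\}$, such that $\ell_\mu^\lambda=\ell_\mu^*$ on $\Gamma$ and
\begin{equation}\label{eq:diss}
\ell_\mu^\lambda(v)-\ell_\mu^*\ge c\mu\dist(v,\Gamma)^2\quad\text{for all }v\in\mathcal H .
\end{equation}
\item[(iii)] There is $c_\mu>0$ such that every admissible orbit of period $T$ has average cost at least $\ell_\mu^*+c_\mu T^{-6}$. In particular, no periodic orbit is optimal.
\end{enumerate}
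\end{Theorem}
\begin{proof}
(i) Apply Lemma~\ref{lem:kam} on the dyadic intervals $[\varepsilon,2\varepsilon]$, letting $m\to\infty$ slowly enough as $\varepsilon\to0$. Let $\mathcal G$ consist of the corresponding values $\mu=\epsilon^2$.

(ii) We construct a storage function whose gradient along the curve is $p^-$. Put $\hat x:=x/\epsilon$ and $\hat p:=p^-/\epsilon^3$. By~\eqref{eq:exp}, they converge in $C^3$ to $(r_0e^{i\phi},0)$ and to a smooth function $\hat p^0$. Because $\chi=0$, the function $\hat p\cdot\hat x'$ has a periodic primitive $F$, which we take with mean zero.

For $X=(\eta,\zeta)\in\mathbb R^{n_x}$ with $\eta\ne0$, there is a unique $\phi$ with $\arg y(\phi)=\arg\eta$. Using this $\phi$, define
\[
\hat\lambda_\epsilon(X):=\vartheta(|\eta|,|\zeta|)\big[F(\phi)+\hat p(\phi)\cdot(X-\hat x(\phi))\big].
\]
Here $\vartheta$ is a fixed smooth cutoff, equal to one near $(r_0,0)$ and compactly supported in $\{\eta\ne0\}$. Since $F'=\hat p\cdot\hat x'$, we have $\nabla\hat\lambda_\epsilon(\hat x(\phi))=\hat p(\phi)$. Moreover, $\hat\lambda_\epsilon$ converges in $C^2$ to a smooth function $\hat\lambda_0$.

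We claim that
\begin{equation}\label{eq:sym}
\hat\lambda_0(\Theta\eta,0)=\hat\lambda_0(\eta,0).
\end{equation}
By~\eqref{eq:limit} and~\eqref{eq:exp}, $\nabla_yL_\mu=o(\epsilon^3)$ on $\Gamma$. Dividing the $y$-component of $E=0$ by $\epsilon^3$ and passing to the limit gives $\hat p^0_y(\phi+\theta)=\Theta\hat p^0_y(\phi)$. Hence $\hat p^0_y\cdot e^{i\phi}$ and $\hat p^0_y\cdot ie^{i\phi}$ are invariant under the shift by $\theta$. So is the limit of $F$, which is the primitive of $r_0\,\hat p^0_y\cdot ie^{i\phi}$ with mean zero. This proves~\eqref{eq:sym}.

Let $\tilde L$ be the cost of Lemma~\ref{lem:glue}, further rotated by $\epsilon^4\hat\lambda_\epsilon(x/\epsilon)$. On $\Gamma$, its gradient is the first block of $E$, which vanishes. So $\Gamma$ consists of critical points of $\tilde L$, with a common value $\bar\ell$. In the scaled variables $(\eta,t)$ we have $x/\epsilon\to(\eta,0)$ and $f_\mu/\epsilon\to(\Theta\eta,0)$, with all derivatives. By~\eqref{eq:sym}, the additional rotation disappears in the limit. Hence $\epsilon^{-4}\tilde L\to\hat L$ in $C^2$ on compact sets, and $\epsilon^{-4}\bar\ell\to\min\hat L<0$.

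We bound $\epsilon^{-4}(\tilde L-\bar\ell)$ from below in three regions of the scaled variables.
\begin{itemize}
\item In a fixed thin tube around the minimizers of $\hat L$, it is uniformly convex on each slice $\arg\eta=\mathrm{const}$. Each slice contains one point of $\Gamma$, at which the function and its gradient vanish.
\item On the remainder of any fixed ball, it is at least a positive constant, by uniform convergence.
\item Outside a large ball but within $\mathcal N$, it is at least $c(|t|^2+|\eta|^4)-C|\eta|^2-C$, by~\eqref{eq:lower} and the boundedness of $\hat\lambda_\epsilon$.
\end{itemize}
In each region it dominates a constant times the squared scaled distance from $\Gamma$. Undoing the scaling gives $\tilde L-\bar\ell\ge c\epsilon^2\dist(v,\Gamma)^2$ on $\mathcal N$. Outside $\mathcal N$ we have $\tilde L\ge c_0-O(\epsilon^4)$. Since $\Gamma$ consists of trajectories, $\bar\ell=\ell_\mu^*$, and~\eqref{eq:diss} follows.

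(iii) Let $v_k$ be an admissible trajectory, let $v(\phi_k)$ be a point of $\Gamma$ nearest to $v_k$, and let $d_k$ be their distance. The map $f_\mu$ is bounded on $\mathcal H$ and Lipschitz near $\Gamma$, and $x(\cdot)$ is an embedding. Therefore
\begin{equation}\label{eq:phase}
|e^{i(\phi_{k+1}-\phi_k-\omega)}-1|\le C_\mu(d_k+d_{k+1}).
\end{equation}
Summing over one period gives $|e^{iT\omega}-1|\le2C_\mu\sum_{k<T}d_k$. The Diophantine condition and the Cauchy--Schwarz inequality yield $T^{-1}\sum_{k<T}d_k^2\ge c_\mu T^{-6}$. Averaging~\eqref{eq:diss} concludes the proof.
\end{proof}

\begin{Example}
Consider $x_+=(x_2,u)$ on $\mathcal H=[-1,1]^3$, with
\[
\ell_\mu=\big(u-\tfrac12x_2+x_1\big)^2-\mu(x_2-x_1)^2+x_1^4 .
\]
Assumption~\ref{ass:crit} holds with $\Lambda=0$ and $\cos\theta=1/4$. The storage $x_1^4/2$ gives strict dissipativity at $\mu=0$. Choose $y$ such that $x=(\Re y,\Re\Theta y)$, and let $\varrho(\omega)$ be the amplitude of $x_1$ in $Z_1$, so that $\varrho(\theta)=1$. Then
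\[
\sigma_2=\varrho^2\big[2(\cos\omega-\tfrac14)^2-\mu(1-\cos\omega)\big],\qquad \sigma_4=\tfrac38\varrho^4 .
\]
Hence $\alpha=3/4$, $\gamma=3/8$, $r_0=1$ and $\nu_0=1/\sqrt{15}$. For most small $\mu>0$, the optimal operation is thus quasi-periodic, with amplitude close to $\sqrt\mu$ and average cost close to $-3\mu^2/8$. The plant is a delay line and has no oscillation of its own.
\end{Example}

\subsection{Quartic Costs Without an Optimal Periodic Orbit}

A single problem with an aperiodic optimum is easy to construct, by penalizing the deviation from an irrational rotation. We prove next that such problems are not negligible.

\begin{Theorem}\label{thm:measure}
Let $n_x\ge2$. Let $f$ be continuous on the compact set $\mathcal H$ and analytic near an interior steady state with controllable linearization. In the space of polynomials of degree at most four in $(x,u)$, the stage costs for which no periodic orbit is optimal form a set of positive Lebesgue measure.
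\end{Theorem}
\begin{proof}
\emph{A reference family.} Choose $\Theta$ with $|\Theta|=1$ and $\Theta^k\ne1$ for $k=1,\dots,6$. By pole placement, there are coordinates $(y,s)$ in which $f$ has the form~\eqref{eq:lin}. Let $y_+$ be the $y$-component of $Ax+Bu$, and for $a\in\mathbb R$ set
\[
\ell_\mu:=|s|^2+|y|^4-\mu|y|^2+a\mu\Im(\overline{\Theta y}\,y_+).
\]
Assumption~\ref{ass:crit} holds with $\Lambda=0$, the cost $\ell_0$ is positive definite, and $\alpha=1$. Since $\ell_0\ge|y|^4$, \eqref{eq:test} gives $\gamma\ge1$. In $Z_1(\omega,0)$ we have $y=e^{i\phi}+O(\omega-\theta)e^{-i\phi}$. Thus the last term of $\ell_\mu$ contributes $a\sin(\omega-\theta)+O((\omega-\theta)^2)$ to $\partial_\mu\sigma_2(\omega,0)$. Hence $\nu_0$ is a nonconstant affine function of $a$, and we fix $a$ with $\nu_0\ne0$.

\emph{Perturbations.} Consider $\ell_\mu+g$ for a small polynomial $g$ of degree at most four. By Lemma~\ref{lem:lin}, the steady state, its multiplier, $Z_1$ and $\sigma_2$ depend analytically on $g$. The Jacobian of $(\sigma_2,\partial_\omega\sigma_2)$ in $(\omega,\mu)$ has determinant $\alpha\,\partial_\omega^2\sigma_2\ne0$. So both functions vanish at a point $(\theta_g,\mu_g)$ which tends to $(\theta,0)$ as $g\to0$.

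At that point, write $Z_1=(v,p)$. The gradient of $\mathcal A_2$ at $Z_1$ is a complex multiple of $e^{i\phi}$. It is orthogonal to $Z_1$ because $\sigma_2=0$, and to $Z_1'$ by shift invariance. Hence it vanishes. Furthermore, $\langle p^-\cdot x'\rangle=-\partial_\omega\sigma_2=0$. This says that the linear map $x(\phi)\mapsto p^-(\phi)$ defines a symmetric form on the plane spanned by the vectors $x(\phi)$. As $p=O(|g|)$, there is a symmetric $\Lambda=O(|g|)$ with $2\Lambda x=p^-$. The vanishing of the gradient then reads $H_\Lambda v(\phi)=0$ and $[A\ B]v=x^+$ for the perturbed matrices. The other eigenvalues of $H_\Lambda$ remain positive by continuity. Thus Assumption~\ref{ass:crit} holds at $\mu_g$.

The normalizing coordinates can be chosen continuously in $g$. Then $\alpha,\gamma,\nu_0$ and the storage of Lemma~\ref{lem:nf} are continuous in $g$, and~\eqref{eq:lower} holds at $\mu_g$ on a neighborhood of fixed size. The proof of Lemma~\ref{lem:glue}, with $g$ as the parameter, gives strict dissipativity at $\mu_g$. By Theorem~\ref{thm:main}, for every small $g$ the line $\mu\mapsto\ell_\mu+g$ meets the set in the statement in positive measure.

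\emph{Conclusion.} The optimal average cost and the least average cost of a $T$-periodic orbit are continuous in the coefficients. The costs with an optimal periodic orbit therefore form a countable union of closed sets. Fubini's theorem, applied to the parallel lines above, proves the claim.
\end{proof}

\section{Finite Horizon and Terminal Cost}\label{sec:mpc}

For $\mu\in\mathcal G$, the periodic dissipativity assumptions of~\cite{MG,ZGD,Mair} fail for every period, since they imply that a periodic orbit is optimal. On the other hand,~\eqref{eq:diss} is an inequality of the kind assumed in~\cite{Dong}. The standard Lyapunov argument~\cite{Angeli,Dong} then gives a stabilizing controller.

Let $\Gamma_x:=\{x(\phi)\}$ and consider the receding horizon problem
\begin{equation}\label{eq:mpc}
\min\ \sum_{k=0}^{N-1}\ell_\mu(v_k)+\lambda(x_N)\quad
\text{s.t.}\quad x_0=\hat x_0,\ \ x_{k+1}=f_\mu(v_k),\ \ v_k\in\mathcal H,\ \ x_N\in\Gamma_x .
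\end{equation}
Only the restriction of $\lambda$ to $\Gamma_x$ is needed. Up to a constant, it is determined by $\lambda(x(\phi))-\lambda(x(\phi+\omega))=\ell_\mu(v(\phi))-\ell_\mu^*$.

\begin{Theorem}
In the setting of Theorem~\ref{thm:main}, let $(A,B)$ be controllable, $\mu\in\mathcal G$ small and $N\ge n_x$. For every choice of optimal solutions of~\eqref{eq:mpc}, the set $\Gamma_x$ is exponentially stable on the feasible set. Every closed-loop trajectory converges exponentially to $v(\phi_\infty+k\omega)$ for some $\phi_\infty$, and has average cost $\ell_\mu^*$.
\end{Theorem}
\begin{proof}
Up to a constant, the objective is $\sum_k(\ell_\mu^\lambda(v_k)-\ell_\mu^*)$. Let $V$ be the minimum of this sum. An optimal solution can be prolonged along $\Gamma$ at no cost. Hence feasibility is preserved and, in closed loop,
\[
0\le V(x_{k+1})\le V(x_k)-c\mu\dist(v_k,\Gamma)^2 .
\]
For small $\mu$, the linearization along $\Gamma$ is controllable in $n_x$ steps. By the implicit function theorem, a state at a small distance $\delta$ from $\Gamma_x$ can be steered to $\Gamma_x$ while $v$ stays within $C\delta$ of $\Gamma$. Since $\ell_\mu^\lambda$ is smooth near $\Gamma$ and minimal on it, $V(x)\le C_\mu\dist(x,\Gamma_x)^2$ near $\Gamma_x$. As $V$ is bounded, such a bound holds on the whole feasible set. Thus $V(x_k)$ decays geometrically, and so does $\dist(v_k,\Gamma)$. The phase converges by~\eqref{eq:phase}.
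\end{proof}

\section{The Resonant Case}\label{sec:res}

The Neimark--Sacker theorem for maps excludes resonances up to order four~\cite{Kuznetsov}. The next example shows that Theorem~\ref{thm:main} can fail at a resonance of order six.

\begin{Example}
Let $y,u\in\mathbb C$, $\Theta=e^{i\pi/3}$, $y_+=\Theta(y+u)$, and for $a>0$ let
\[
\ell_\mu=|u|^2-\mu\Im(\bar yu)-2\mu|y|^2+|y|^4+a(\Im y^3)^2 .
\]
All hypotheses hold except $\Theta^6\ne1$, with $\alpha=2$, $\gamma=1$ and $\nu_0=1/2$. Setting $y=\sqrt\mu\,\eta$ and $u=\mu^{3/2}w$ gives
\[
\mu^{-3}(\ell_\mu+\mu^2)=|w|^2-\Im(\bar\eta w)+\mu^{-1}(|\eta|^2-1)^2+a(\Im\eta^3)^2 .
\]
Let $\hat\lambda(\eta):=\vartheta(|\eta|)\Im(\eta^6)/6$, with a smooth compactly supported cutoff $\vartheta$ equal to one near $1$. The rotation by $\lambda=\mu^2\hat\lambda$ adds $\nabla\hat\lambda(\eta)\cdot w+O(\mu|w|^2)$ to the right-hand side. At the sixth roots of unity, $\nabla\hat\lambda(\eta)\cdot w=\Im(\bar\eta w)$. If $\delta$ is the distance of $\eta$ from these roots, we obtain
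\[
\mu^{-3}(\ell_\mu^\lambda+\mu^2)\ge\tfrac12|w|^2-C\delta|w|+c\min(a,\mu^{-1})\,\delta^2 ,
\]
with $c,C$ independent of $a$ and $\mu$. For large $a$, this is nonnegative for all small $\mu>0$. The orbit $y_k=\sqrt\mu\,\Theta^k$, $u_k=0$, which has period six, is therefore optimal on a whole interval of parameters.
\end{Example}

\section{Conclusions}\label{sec:concl}

We studied analytic economic control problems whose LQ approximation loses strict dissipativity through one oscillatory mode. Under the stated nonresonance and nondegeneracy conditions, the optimal operation just beyond the transition is quasi-periodic for most parameters, and a storage function certifies it on the whole constraint set. For analytic plants with at least two states and a controllable linearization at an interior steady state, the absence of an optimal periodic orbit therefore has positive measure among quartic costs.

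For the exceptional parameters we determined the leading term of the optimal average cost, but not the optimal operation. We did not treat active constraints at the steady state, several simultaneous critical modes, or the singular input weights allowed in~\cite{Zanon}.

\end{document}
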